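# The exact continuity requirement and complexity of a modified Perry-type derivative-free projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koorapetse, Kaelo and Kooepile-Reikeletseng proposed a Perry-type projection method for monotone equations. They gave a global convergence theorem for Lipschitz maps and a linear rate under the additional error bound $\psi\,\mathrm{dist}(x,\Omega^*)\le\|F(x)\|^2$. We determine how far the Lipschitz condition can be relaxed. For a concave modulus of continuity $\omega$, the method converges on all solvable monotone equations with local modulus $O(\omega)$ if and only if $\liminf_{t\downarrow0}\omega(t)/\sqrt t=0$. For these moduli, only the zero map can satisfy the error bound. For all other moduli, the method can converge to a non-solution of an unconstrained, strongly monotone equation in the plane that satisfies the error bound. For Hölder exponents $1/2<\nu\le1$, we prove that the method reaches residual $\epsilon$ in $O(\epsilon^{-q})$ iterations, where $q=\max\{4/\nu,(4-2\nu)/(2\nu-1)\}$. Constrained problems in $\mathbb R^3$ show that this exponent is exact.

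**Mathematics Subject Classification.** 65H10, 65K05, 90C30, 90C60.

**Keywords.** Monotone equations, Perry's method, projection method, Hölder continuity, error bound, lower bound.

## 1. Introduction

This paper concerns the problem
$$F(x)=0,\qquad x\in\Omega,\tag{1.1}$$
for a closed convex set $\Omega\subseteq\mathbb R^n$ and a continuous map $F:\mathbb R^n\to\mathbb R^n$ that is monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. We write $\Omega^*$ for the solution set. Methods based on the technique of Solodov and Svaiter [10] find a point $z_k=x_k+\alpha_kd_k$ by a line search and set
$$x_{k+1}=P_\Omega\left[x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\right],\tag{1.2}$$
where $P_\Omega$ is the Euclidean projection.

Koorapetse *et al.* [4] obtained a direction $d_k$ from Perry's parameter [8] and its modifications in [6, 12]. They state global convergence for Lipschitz $F$ [4, Theorem 3.6]. They also state that $\mathrm{dist}(x_k,\Omega^*)\to0$ Q-linearly [4, Theorem 4.2] if, in addition, every $x^*\in\Omega^*$ admits $\psi>0$ with
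$$\psi\,\mathrm{dist}(x,\Omega^*)\le\|F(x)\|^2\qquad\text{for all }x\in\mathbb R^n\text{ near }x^*.\tag{1.3}$$

For many related methods the Lipschitz condition is unnecessary. The unified analysis of Ou and Li [7], recalled in [3, Section 2], needs only continuity once the directions have sufficient descent and satisfy $\|d_k\|\le C\|F(x_k)\|$. Hamiss *et al.* [2] state convergence without Lipschitz continuity for a Perry-type direction close to that of [4]. Their secant vector is different, and their argument uses boundedness of the directions. Yoon *et al.* [13] give upper bounds on Hölder continuous problems for extragradient-type methods, which have no conjugate gradient term. These results do not cover the direction of [4], which can be unbounded when $F$ is not Lipschitz.

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We write $F\in C^\omega$ if every bounded set admits a constant $H$ with $\|F(x)-F(y)\|\le H\omega(\|x-y\|)$ on that set. For the method of [4], with any parameter values and any backtracking factor in $(0,1)$, we prove the following.

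* The method converges for all monotone $F\in C^\omega$ with $\Omega^*\neq\emptyset$ if and only if
$$\liminf_{t\downarrow0}\ \omega(t)/\sqrt t=0.\tag{1.4}$$
When (1.4) fails, there is a strongly monotone counterexample for every $n\ge2$ and every $\Omega$ with interior points (Theorems 3.3 and 3.8).
* If Lipschitz continuity is replaced by $F\in C^\omega$, the linear rate theorem covers only the zero map when (1.4) holds, and is false otherwise (Theorem 4.1).
* For Hölder exponents $\nu\in(1/2,1]$, the method needs $O(\epsilon^{-q(\nu)})$ iterations, where
$$q(\nu)=\max\left\{\frac4\nu,\ \frac{4-2\nu}{2\nu-1}\right\}.\tag{1.5}$$
This order is attained by constrained problems in $\mathbb R^3$ whose Hölder constants and initial distances are bounded independently of $\epsilon$ (Theorems 4.2 and 5.1). The two terms in (1.5) cross at $\nu=\sqrt3-1$.

Our counterexample is related to Wolfe's jamming example [11], whose gradient is a constant plus a map homogeneous of degree $1/2$. There the constraints cause the failure, whereas here it is caused by a rotation that enlarges the Perry term. Designing an orbit together with a function that produces it is a familiar way to obtain counterexamples in minimization; see Powell [9] and, recently, Diao [1].

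Section 2 recalls the method, and Section 3 settles global convergence. Section 4 treats the rate of convergence, Section 5 gives the worst-case problems, and Section 6 concludes.

## 2. Motivation and the algorithm

Fix $\sigma,\phi>0$, $\kappa\in(0,1]$ and $\rho\in(0,1)$. Put $F_k=F(x_k)$ and
$$s_k=z_k-x_k,\qquad y_k=F(z_k)-F_k,\qquad w_k=y_k+(\phi+\|F_k\|)s_k .$$
Let $\lambda_{k+1}=\|s_k\|^2/(y_k^Ts_k+\phi\|s_k\|^2)$ if this number lies in $[\kappa,1]$, and $\lambda_{k+1}=1$ otherwise. The directions of [4] are $d_0=-F_0$ and
$$d_{k+1}=-\lambda_{k+1}F_{k+1}+\frac{F_{k+1}^T(\lambda_{k+1}w_k-s_k)}{w_k^Td_k}\left(d_k-\frac{F_{k+1}^Td_k}{\|F_{k+1}\|^2}F_{k+1}\right).\tag{2.1}$$
Thus $F_k^Td_k=-\lambda_k\|F_k\|^2$, with $\lambda_0=1$. The line search, which goes back to Li and Li [5], takes the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ for which $s_k=\alpha_kd_k$ satisfies
$$-F(x_k+s_k)^Ts_k\ge\sigma\|F(x_k+s_k)\|\,\|s_k\|^2.\tag{2.2}$$

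**Algorithm 1** ([4]). Choose $x_0\in\Omega$ and a tolerance $\epsilon\ge0$. For $k=0,1,\dots$:

1. Stop if $\|F_k\|\le\epsilon$.
2. Obtain $d_k$ from (2.1) and $z_k=x_k+s_k$ from (2.2).
3. Stop if $z_k\in\Omega$ and $\|F(z_k)\|\le\epsilon$.
4. Obtain $x_{k+1}$ from (1.2).

A trial point outside $\Omega$ at which $F$ vanishes is treated as rejected, since (1.2) would be undefined there. This convention plays no role in our examples. An iteration is *completed* if it produces $x_{k+1}$. We shall use two elementary facts.

**(F1)** If $F(x_k+\alpha d_k)^Td_k>0$, then by monotonicity $\alpha$ and all larger step lengths are rejected.

**(F2)** If $y_k^Ts_k\ge\|s_k\|^2/\kappa$, then $\lambda_{k+1}=1$.

The following informal argument motivates (1.4). If $y_k$ is almost orthogonal to $s_k$, the cosine of the angle between $d_{k+1}$ and $-F_{k+1}$ can be as small as $\|s_k\|/\omega(\|s_k\|)$. The line search can then cut the next step until $\omega(\|s_{k+1}\|)$ is comparable to this cosine. Such feedback can drive the steps to zero only if $\omega(t)^2$ is at least of order $t$.

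## 3. Global convergence

### 3.1. A sufficient condition

**Assumption 3.1.** *The map $F$ is monotone, $F\in C^\omega$ for a modulus $\omega$, and $\Omega^*\ne\emptyset$.*

For a completed iteration put
$$h_k=\|s_k\|,\quad g_k=\frac{y_k^Ts_k}{h_k}\ge0,\quad \pi_k=\frac{-F_k^Td_k}{\|F_k\|\|d_k\|}\in(0,1],\quad \Delta_k=\frac{-F(z_k)^Ts_k}{\|F(z_k)\|}.$$
For every $x^*\in\Omega^*$ we have the standard estimates [4, Lemma 3.3 and (3.7)]
$$\sigma h_k^2\le\Delta_k\le h_k,\qquad\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\Delta_k^2.\tag{3.1}$$
They follow from (2.2), the inequality $F(z_k)^T(z_k-x^*)\ge0$ and the nonexpansiveness of $P_\Omega$. If $\|x_0-x^*\|\le R$, then $x_k$, $z_k$ and $x_k+s_k/\rho$ lie in the ball of radius $R+1/(\sigma\rho)$ about $x^*$. Let $H$ be the constant of $F$ on this ball.

**Lemma 3.2.** *Under Assumption 3.1 there is $C_1\ge1$, depending only on $\omega,H,R$ and the parameters, such that completed iterations satisfy*
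$$\|F_k\|\pi_k\le C_1\omega(h_k),\tag{3.2}$$
$$g_k+h_k\le C_1\pi_{k+1}\omega(h_k).\tag{3.3}$$

*Proof.* Since $h_k\le1/\sigma$, concavity gives $h_k\le C\omega(h_k)$. If $\alpha_k=1$, then $\kappa\|F_k\|\le\|d_k\|=h_k$. Otherwise $z'=x_k+s_k/\rho$ was rejected, so
$$\|F_k\|\pi_k\le\|F(z')-F_k\|+\sigma\|F(z')\|h_k/\rho\le C\omega(h_k).$$
This proves (3.2). By (2.1),
$$\frac1{\pi_{k+1}}=\frac{\|d_{k+1}\|}{\lambda_{k+1}\|F_{k+1}\|}\le1+\frac{\|w_k\|+h_k/\kappa}{g_k+(\phi+\|F_k\|)h_k}\le2+\frac1{\kappa\phi}+\frac{H\omega(h_k)}{g_k+\phi h_k}.$$
Multiplying by $g_k+h_k$, which is at most $C\omega(h_k)$, gives (3.3). □

**Theorem 3.3.** *Let Assumption 3.1 and (1.4) hold, and let $\epsilon=0$. Then Algorithm 1 stops at a solution or $\{x_k\}$ converges to a solution.*

*Proof.* Suppose that the run is infinite and $\|F_k\|\ge c_0>0$ for all $k$. By (3.1), $h_k\to0$. For each $t\in(0,h_0)$ choose $k$ with $h_{k+1}\le t<h_k$. As $t/\omega(t)$ is nondecreasing, Lemma 3.2 gives
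$$\frac{c_0t}{\omega(t)}\le\frac{c_0h_k}{\omega(h_k)}\le C_1c_0\pi_{k+1}\le C_1^2\omega(t).$$
This contradicts (1.4). Hence some cluster point of $\{x_k\}$ is a solution, and (3.1) shows that the whole sequence converges to it. □

### 3.2. An orbit that converges to a non-solution

We identify $(u,v)\in\mathbb R^2$ with $u+iv\in\mathbb C$, write $\langle\cdot,\cdot\rangle$ for the real inner product, and put $t_+=\max\{t,0\}$.

For use in Section 5 we include a scale $\eta\in(0,1]$. In the variable $x/\eta$, Algorithm 1 for $F(x)=\eta\Phi(x/\eta)$ becomes Algorithm 1 for $\Phi$ with $\sigma$ replaced by $\eta\sigma$, tolerance $\epsilon/\eta$, and
$$w_k=y_k+(\phi+\eta|\Phi_k|)s_k,\qquad \Phi_k=\Phi(x_k).$$
We call this the *$\eta$-iteration*. In the plane, if $\lambda_{k+1}=1$, then (2.1) reads
$$d_{k+1}=\big(-1+iT(\Phi_{k+1},w_k,s_k)\big)\Phi_{k+1},\qquad T(f,w,s)=\frac{\langle f,w-s\rangle\langle if,s\rangle}{|f|^2\langle w,s\rangle}.\tag{3.4}$$

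The first ingredient is a map that rotates at rate $u^{-1/2}$ in the wedge $W=\{|v|\le u\}$ and blocks steps that leave the wedge. Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put
$$M(x)=\big(u^2+(v-u)_+^2+(-v-u)_+^2\big)^{1/2},\quad A(t)=2\sqrt t\,\zeta(t),\quad B(t)=\sqrt{t/(1+t)},$$
$$G(x)=\big(A'(M)v,\,-A(M)\big)+bB(M)\nabla M,\qquad G(0)=0.$$
For $0<\tau\le1$, define $G^\tau$ in the same way, with $A(t)$ multiplied by $1-\zeta(3t/\tau)$ and $B$ replaced by its chord on $[0,\tau]$. Then $G^\tau=G$ where $M\ge\tau$. Put $G^0=G$.

**Lemma 3.4.** *For all sufficiently large $b$ and all $\tau\in[0,1]$, the map $G^\tau$ is monotone, $|G^\tau|\le Cb$, and*
$$|G^\tau(x)-G^\tau(x')|\le Cb\min\{|x-x'|^{1/2},\ \tau^{-1/2}|x-x'|\},$$
*where $C$ is independent of $b$ and $\tau$.*

*Proof.* The function $M$ is comparable to $|x|$ and has a locally Lipschitz gradient off the origin. On each of the four sectors cut out by $v=\pm u$, the function $M^2$ is a quadratic form. It equals $u^2$ on $W$ and is positive definite on the other three sectors. Uniformly in $\tau$,
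$$|A'(t)|+t|A''(t)|\le CB'(t),\qquad B'(t)\le B(t)/t\le\max\{t,\tau\}^{-1/2}.$$

In $W$, the symmetric part of $DG^\tau$ is $\mathrm{diag}(A''(u)v+bB'(u),0)$. Outside $W$, the first summand of $G^\tau$ has a Jacobian of norm at most $CB'(M)$. The Jacobian of the second is
$$b\big(B'\nabla M\nabla M^T+B\nabla^2M\big)\succeq\tfrac12bB'(M)\nabla^2(M^2)\succeq cbB'(M)\,\mathrm{Id}.$$
So for large $b$ the symmetric part of $DG^\tau$ is positive semidefinite almost everywhere.

Moreover, $\|DG^\tau\|\le Cb\max\{|x|,\tau\}^{-1/2}$ and $|G^\tau(x)|\le Cb\min\{1,|x|^{1/2}\}$. The map is therefore continuous, and it is locally Lipschitz off the origin. Integration along almost every segment, followed by continuity, proves the claims. □

Next we prescribe the step lengths. Put
$$\mu=\frac1\kappa,\quad m=\mu+1+\phi+\eta,\quad\gamma=\frac\rho m,\quad\Gamma=1+\gamma(\rho^{-2/3}-1),\quad\xi=\rho\Gamma^{1/2},\quad I=[\rho\Gamma^{1/4},\Gamma^{-1/4}].$$
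Since $1<\Gamma<1/\rho$,
$$[\xi,\Gamma^{-1/2}]\subset\operatorname{int}I,\qquad I\subset(\rho,1),\tag{3.5}$$
with margins that are uniform in $\eta$.

The number $b$ will be fixed in Lemma 3.5 in terms of $\rho,\kappa,\phi$. After that, $p$ is a sufficiently large integer power of $1/\rho$. Below, $o(1)$ refers to $p\to\infty$, and error terms may be complex. Constants do not depend on $p$. All estimates are uniform in $\eta$, in $k$ and in the element of the set $\mathcal X$ defined below.

Let
$$L(U)=p^6+U^{-1/2},\qquad\Theta(U)=m\xi U/L(U),$$
and let $V(U)$ be the least $V\ge U$ for which $\Theta(V)$ is an integer power of $\rho$. For $a\ge1$ we have $a\le\Theta(aU)/\Theta(U)\le a^{3/2}$. Hence
$$1\le\frac{V(U)}U\le\frac{\Theta(V(U))}{\Theta(U)}\le\min\left\{\Big(\frac{V(U)}U\Big)^{3/2},\frac1\rho\right\}.\tag{3.6}$$

Put $\alpha_0=p^{-5}$ and $m_0=\mu+1+\phi+\eta p$. Choose a power $\alpha_1$ of $\rho$ such that
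$$U_1:=\alpha_1p^6/(m_0\xi)\in(\rho p^{-9},p^{-9}].$$
For $k\ge1$ let
$$U_{k+1}=U_k-\alpha_k,\qquad\alpha_{k+1}=\Theta(V(U_{k+1})),\qquad E_k=U_kL(U_k).$$
By induction, $0<U_k\le p^{-9}$ and
$$U_k^{1/2}\le E_k\le2p^{3/2}U_k^{1/2}\le2p^{-3},\qquad E_k^2=o(U_k^{1/2}),\qquad c\,U_k^2/E_k\le\alpha_k\le CU_k^{3/2}.\tag{3.7}$$
In particular $U_{k+1}=U_k(1+o(1))$, $U_k\downarrow0$ and $\sum_{j\ge k}\alpha_j=U_k$.

Let $\mathcal X$ be the set of pairs of sequences $(e_k)_{k\ge0}\subset\mathbb C$ and $(t_k)_{k\ge1}\subset\mathbb R$ with
$$|e_k-\alpha_k|\le\alpha_k/p,\qquad t_k/U_k\in I.$$
It is convex, and compact in the product topology. Given an element of $\mathcal X$, put $x_k=\sum_{j\ge k}e_j$. Then $|x_k-U_k|\le U_k/p$ for $k\ge1$.

Let $\ell(x)=\rho u-v$. Since $\ell(e_k)=\rho\alpha_k(1+o(1))$, the numbers $\ell(x_k)$ decrease strictly to $0$. Define
$$\chi(l)=l\quad(l\le0),\qquad\chi(\ell(x_k))=\rho V(U_{k+1})\quad(k\ge1).$$
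Extend $\chi$ linearly between these nodes and by a constant beyond $\ell(x_1)$. Then $\chi$ is continuous and nondecreasing. Its slope on $[\ell(x_{k+1}),\ell(x_k)]$ is $O(U_k/\alpha_k)$, so (3.6) and (3.7) give
$$|\chi(l)|\le C|l|,\qquad\chi'(l)\le Cp^{3/2}l^{-1/2}\quad\text{for almost all }l>0.\tag{3.8}$$

Finally, with $G_*(x)=U_1^{1/2}G(x/U_1)$, define
$$\Phi(x)=1+(\mu-ip^6)x+G_*(x)+\chi(\ell(x))(\rho-i)+ip^6\big(v-\rho^{-1/2}p^{-4}\big)_+ .\tag{3.9}$$
The term with $\chi$ keeps the trial points away from the edge of $W$ when $\alpha_k$ changes. The last term controls the first line search.

Every summand is monotone, so $\Phi$ is $\mu$-strongly monotone. It is $1/2$-Hölder on bounded sets, and $\Phi(0)=1$. On $W\cap\{0<u\le2U_1\}$ we have
$$DG_*(x)s=-iu^{-1/2}s+a(x)\operatorname{Re}s,\qquad a(x)\in\mathbb R,\quad a(x)=O(u^{-1/2}).\tag{3.10}$$

The next lemma describes all steps after the first. Its extra freedom in $x$, $U'$ and $r$ is needed only in Section 5.

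**Lemma 3.5.** *Let $k\ge1$, $(U,E,\alpha)=(U_k,E_k,\alpha_k)$ and $U'\in\{U_k,U_{k+1}\}$. Suppose that*
$$|x-U|\le2U/p,\qquad\chi(\ell(x))=\rho V(U'),\qquad t/U\in I,\qquad1-1/p\le r\le1.$$
*Put $f=r\Phi(x)$, $s=(-\alpha+it)f$, $y=\Phi(x+s)-\Phi(x)$ and $w=y+(\phi+\eta|f|)s$. If $b$, and then $p$, are large enough, the following hold.*

(i) *$f+y=r(1+O(E))$, $\ -\langle f+y,s\rangle=\alpha r^2(1+O(E))$ and $|s|^2=O(E\alpha)$.*

(ii) *$\langle f+\Phi(x+s/\rho)-\Phi(x),s\rangle>0$.*

(iii) *If $|f'-1|\le3/p$, then $\Theta(V(U'))\,T(f',w,s)/U'\in I$.*

*Proof.* The last term of (3.9) vanishes at all points involved. We have $\Phi(x)=1+O(E)$ and $\alpha/t=O(E)$, so $s=irt(1+O(E))$. In particular,
$$s=it(1+o(1)),\qquad\operatorname{Re}s=O(EU).$$
By (3.5), the segment $[x,x+s]$ lies in $W$, with $u=U(1+o(1))$ on it, and $\ell(x+s)=\rho U-t+o(U)<0$. Hence (3.10) and (3.7) give
$$y=tL(U)(1+o(1))=O(E),$$
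$$\begin{aligned}\langle y,s\rangle&=\mu|s|^2+O(U^{-1/2}E^2U^2)+\big(\ell(x+s)-\rho V(U')\big)\ell(s)\\&=(\mu+1)t^2+\rho\big(V(U')-U'\big)t+o(U^2).\end{aligned}$$
Since $\langle f,s\rangle=-\alpha|f|^2$ and $U^2=O(E\alpha)$, part (i) follows.

At $z'=x+s/\rho$ we have $v-u\ge cU$ by (3.5), and $M$ is comparable to $U$. Thus $\partial_vM\ge c$ there, and $\operatorname{Im}G_*(z')\ge(cb-C)U^{1/2}$. On the other hand, $\operatorname{Im}G_*(x)<0$. The other summands of $\Phi$ are monotone, and $\alpha\le CU^{3/2}$. So the expression in (ii) is at least $(cb-C-o(1))U^{3/2}$, with $c$ and $C$ independent of $b$. We fix $b$ so that Lemma 3.4 applies and $cb>C$. This proves (ii).

For (iii), put $a_1=V(U')/U'$ and $a_2=\Theta(V(U'))/\Theta(U')$. The estimates above give
$$\langle f',w-s\rangle\langle if',s\rangle=t^2L(U')(1+o(1)),\qquad\langle w,s\rangle=mt^2\big(1+\gamma(a_1-1)U/t\big)(1+o(1)).$$
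The quantity in (iii) is therefore
$$\frac{\xi a_2}{1+\gamma(a_1-1)U/t}\,(1+o(1)).$$
As $\gamma\le t/U\le1$, (3.6) shows that the denominator lies between $1+\gamma(a_2^{2/3}-1)$ and $a_2$. The function $a\mapsto a/(1+\gamma(a^{2/3}-1))$ is increasing, and $a_2\le1/\rho$. So the fraction lies in $[\xi,\xi/(\rho\Gamma)]=[\xi,\Gamma^{-1/2}]$, and (3.5) completes the proof. □

For an element of $\mathcal X$, put $t_0=0$, $s_k=(-\alpha_k+it_k)\Phi_k$ and $z_k=x_k+s_k$. Define $y_k$ and $w_k$ as in the $\eta$-iteration, and let
$$e_k'=\frac{-\langle\Phi(z_k),s_k\rangle}{|\Phi(z_k)|^2}\Phi(z_k),\qquad t_{k+1}'=\alpha_{k+1}T(\Phi_{k+1},w_k,s_k).\tag{3.11}$$

**Lemma 3.6.** *For large $p$, the line search from $x_0$ along $-\Phi_0$ returns $\alpha_0$. Moreover, $z_0=ip^{-4}(1+o(1))$, $\Phi(z_0)=p^2(1+o(1))$, $|e_0'-\alpha_0|\le\alpha_0/p$ and $t_1'/U_1\in I$.*

*Proof.* We have $G_*=O(p^{-9/2})$ everywhere. Hence
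$$\Phi(x)=1-ip^6x+O(p^{-4})\qquad\text{for }|x|\le\rho^{-1/2}p^{-4}.\tag{3.12}$$
As $x_0=e_0+O(p^{-9})$, we obtain
$$\Phi_0=(1-ip^6e_0)(1+O(p^{-4}))=-ip(1+o(1)).$$
Thus both $s_0$ and $z_0$ equal $ip^{-4}(1+o(1))$. By (3.12) and (3.9),
$$y_0=ip\Phi_0+O(p^{-4})=p^2(1+o(1)),\qquad\langle y_0,s_0\rangle=(\mu+1+o(1))p^{-8}.$$
Consequently $-\langle\Phi(z_0),s_0\rangle=\alpha_0|\Phi_0|^2(1+O(p^{-5}))$, which has order $p^{-3}$. The right side of (2.2) is $O(p^{-6})$, so $\alpha_0$ is accepted.

The last term of (3.9) contributes at least $cp^{-2}$ to $\langle\Phi(x_0+s_0/\rho)-\Phi_0,s_0\rangle$. The other contributions are nonnegative, and $\langle\Phi_0,s_0\rangle=O(p^{-3})$. By (F1), all larger step lengths are rejected.

Since $\Phi(z_0)=(1+ip)\Phi_0(1+O(p^{-6}))$, we have
$$e_0'=\frac{\alpha_0-ipe_0}{1-ip}\big(1+O(p^{-4})\big).$$
Therefore
$$|e_0'-\alpha_0|\le\frac{p|e_0-\alpha_0|}{\sqrt{1+p^2}}+O(\alpha_0p^{-4})\le\frac{\alpha_0}p,$$
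because $p^{-1}-(1+p^2)^{-1/2}$ has order $p^{-3}$.

Finally, $\langle w_0,s_0\rangle=m_0p^{-8}(1+o(1))$ and $\Phi_1=1+o(1)$. Hence $t_1'=\alpha_1p^6m_0^{-1}(1+o(1))=\xi U_1(1+o(1))$, and (3.5) applies. □

**Lemma 3.7.** *For all large $p$ and every $\eta\in(0,1]$, there is an element of $\mathcal X$ for which the unconstrained $\eta$-iteration on $\Phi$, started at $x_0$, generates exactly the points $x_k$ and $z_k$ above. The value of $|\Phi|$ exceeds $1/2$ at all these points.*

*Proof.* Apply Lemma 3.5 with $x=x_k$, $t=t_k$, $U'=U_{k+1}$, $r=1$ and $f'=\Phi_{k+1}$. For $k\ge1$ it gives $e_k'=\alpha_k(1+O(p^{-3}))$ and $t_{k+1}'/U_{k+1}\in I$. Together with Lemma 3.6, this shows that (3.11) maps $\mathcal X$ into itself.

This map is continuous. Indeed, the series for $x_k$ converges uniformly on $\mathcal X$. The value $\chi(\ell(x_k))$ does not depend on the element of $\mathcal X$, and $\chi(\ell(z_k))=\ell(z_k)$. No denominator in (3.11) vanishes.

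By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Take such a point, and suppose that the iteration is at $x_k$ with $d_k=s_k/\alpha_k$, as it is for $k=0$. By Lemma 3.6, or by Lemma 3.5(i)–(ii) and (F1), the line search returns $\alpha_k$. The next iterate is $x_k-e_k'=x_{k+1}$. By (F2) and (3.4), the next direction is $s_{k+1}/\alpha_{k+1}$. Induction identifies the orbit, and the bounds on $|\Phi|$ follow from the same estimates. □

**Theorem 3.8.** *Let $n\ge2$, let $\Omega\subseteq\mathbb R^n$ be closed and convex with nonempty interior, and let $0\le\epsilon\le1/2$. For any $\sigma,\phi>0$, $\kappa\in(0,1]$ and $\rho\in(0,1)$, there are $F$ and $x_0\in\Omega$ with the following properties.*

(i) *$F$ is strongly monotone on $\mathbb R^n$ and $1/2$-Hölder on bounded sets.*

(ii) *$F$ has a unique zero $x^*$, which lies in $\Omega$, and $\psi\|x-x^*\|\le\|F(x)\|^2$ on $\mathbb R^n$ for some $\psi>0$.*

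(iii) *Algorithm 1 never stops, and $x_k$ converges to a point at which $\|F\|=1$.*

*Proof.* Translate so that $0\in\operatorname{int}\Omega$, and take $\Phi$ from Lemma 3.7 with $\eta=1$. By (3.12), the map $x\mapsto x+\Phi(x)/(ip^6)$ sends the disc $|x|\le2p^{-6}$ into itself. By Brouwer's theorem, $\Phi$ has a zero $x^*$ in this disc. Extend $\Phi$ to $\mathbb R^n$ by letting it act as multiplication by $\mu$ in the other coordinates. For large $p$, the set $\Omega$ contains $x^*$ and all $x_k$, so the projection is inactive.

The points $0$, $x_k$, $z_k$ and $x_k+s_k/\rho$ form a compact set on which $\Phi\ne0$. Let $r_0>0$ be smaller than its distance from $x^*$. Define $F(x^*)=0$ and
$$F(x)=\big[\Phi(x)-\mu(x-x^*)\big]+\mu\max\{t,\sqrt{r_0t}\}\,\frac{x-x^*}t,\qquad t=\|x-x^*\|>0.$$
The bracket is monotone and vanishes at $x^*$. The radial term is $\mu/2$-strongly monotone and $1/2$-Hölder on bounded sets. Taking the inner product with $x-x^*$ gives $\|F(x)\|\ge\mu\sqrt{r_0t}$. This proves (i) and (ii).

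Since $F=\Phi$ for $t\ge r_0$, (F1) shows that the orbit is unchanged. It converges to $0$, and $\|F(0)\|=1$. □

If (1.4) fails, this map belongs to $C^\omega$. So Theorems 3.3 and 3.8 show that (1.4) is necessary and sufficient. Along the orbit, $\|d_k\|/\|F_k\|\ge t_k/\alpha_k\to\infty$. Thus the bound $\|d_k\|\le C\|F_k\|$ of [4, Lemma 3.4], which follows from (3.3) for Lipschitz maps, does not extend to this example.

## 4. Convergence rate

Condition (1.4) also decides whether the error bound can hold.

**Theorem 4.1.** *Let $\omega$ be a modulus.*

(i) *If (1.4), Assumption 3.1 and (1.3) hold, then $\Omega=\mathbb R^n$ and $F\equiv0$.*

(ii) *If (1.4) fails, there is an unconstrained problem in $\mathbb R^2$ satisfying Assumption 3.1 and (1.3) on which Algorithm 1, with $\epsilon=0$, has an infinite run with $\inf_k\mathrm{dist}(x_k,\Omega^*)>0$.*

*Proof.* For (i), suppose that $x\notin\Omega^*$, and let $x^*$ be a nearest point of the closed set $\Omega^*$. The point of $[x^*,x]$ at distance $t$ from $x^*$ is at distance $t$ from $\Omega^*$. So (1.3) gives $\psi t\le H^2\omega(t)^2$ for all small $t$, contrary to (1.4). Part (ii) follows from Theorem 3.8. □

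The Lipschitz case $\omega(t)=t$ of [4, Theorem 4.2] falls under (i). We now give a rate that needs no error bound. Suppose that
$$\|F(x)-F(y)\|\le H\|x-y\|^\nu\ \text{ whenever }\|x-y\|\le1,\qquad\mathrm{dist}(x_0,\Omega^*)\le R.\tag{4.1}$$

**Theorem 4.2.** *Let $F$ be monotone and satisfy (4.1) with $1/2<\nu\le1$. For $0<\epsilon\le1$, Algorithm 1 completes at most $C\epsilon^{-q(\nu)}$ iterations, where $C$ depends only on $\nu,H,R$ and the parameters.*

*Proof.* By subdividing segments and enlarging $H$, we may use Lemma 3.2 with $\omega(t)=t^\nu$. Suppose that iterations $0,\dots,N$ are completed. Then $\|F_k\|>\epsilon$ for $k\le N$, and
$$h_0^\nu\ge\epsilon/C_1,\qquad h_{k+1}^\nu\ge(\epsilon/C_1^2)\,h_k^{1-\nu}\quad(k<N).$$
Put $h_*=(\epsilon/C_1^2)^{1/(2\nu-1)}$, so that $h_*^\nu\le\epsilon/C_1$. Induction gives $h_k\ge h_*$, and then (3.3) gives $\pi_{k+1}\ge h_*^{1-\nu}/C_1$.

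We show that the cosine increases whenever an iteration makes little progress. If $g_k\le\|F_k\|\pi_k/2$, then
$$\Delta_k=\frac{h_k(\|F_k\|\pi_k-g_k)}{\|F(z_k)\|}\ge\frac{\pi_kh_k\|F_k\|}{2(\|F_k\|+Hh_k^\nu)}\ge\frac{\pi_kh_*\epsilon}{2(\epsilon+Hh_*^\nu)}\ge c\,\pi_kh_* .$$
Here we used that the middle fraction increases with $h_k$ and with $\|F_k\|$. Hence $\pi_k/\pi_{k+1}\le C\Delta_k/h_*^{2-\nu}$.

If $g_k>\|F_k\|\pi_k/2$, then (3.3) and (3.1) give
$$\pi_k/\pi_{k+1}\le Ch_k^\nu/\epsilon\le C\big(\Delta_k/\epsilon^{2/\nu}\big)^{\nu/2}.$$

In both cases, Young's inequality and (1.5) yield
$$\pi_k/\pi_{k+1}\le\tfrac12+C\epsilon^{-q(\nu)}\Delta_k^2.$$
The product of these ratios over $k<N$ is $1/\pi_N\ge1$. By the arithmetic–geometric mean inequality, their sum is at least $N$. Since $\sum\Delta_k^2\le R^2$, we obtain $N\le N/2+CR^2\epsilon^{-q(\nu)}$. □

## 5. Worst-case problems

**Theorem 5.1.** *Fix the parameters and $\nu\in(1/2,1]$. There are $H,c>0$ such that, for every sufficiently small $\epsilon>0$, some monotone problem in $\mathbb R^3$ with polyhedral $\Omega$ satisfies (4.1) with $R=2$ and makes Algorithm 1 complete at least $c\,\epsilon^{-q(\nu)}$ iterations.*

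*Proof.* We give one problem for each term of (1.5).

**Problem 1: the exponent $(4-2\nu)/(2\nu-1)$.** We may assume $\nu<1$, since the other term is larger at $\nu=1$. The idea is to stop the orbit of Section 3.2 at a corner of $\Omega$ and let it move slowly along an edge.

Fix a large $p$. Put $\eta=2\epsilon$ and $U_*=\eta^{(2-2\nu)/(2\nu-1)}$, and take $\Phi$ and its orbit from Lemma 3.7. Let $K$ be the first index with $U_K\le V(U_*)$. Consecutive values of $V$ have ratio at least $\rho^{-2/3}$. So, for small $\epsilon$, we have $K\ge2$, $U_K$ is comparable to $U_*$, and
$$V(U_K)=V(U_{K+1})=V(U_{K+2}).$$
Put
$$\hat x=\tfrac12(x_K+x_{K+1}),\qquad\hat f=\Phi(\hat x),\qquad J(x)=\langle\hat f,x-\hat x\rangle .$$
Then $\chi(\ell(\hat x))=\rho V(U_{K+1})$. For $k\le K$, the number $x_k-\hat x$ has argument $o(1)$, so it lies in $W$ and $J(x_k)>0$.

We claim that
$$J(z_k)>0\quad(k<K),\qquad J(z_K)=-\tfrac12\alpha_K(1+o(1)).\tag{5.1}$$
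Since $\langle\Phi(z_k),z_k-x_{k+1}\rangle=0$,
$$J(z_k)=\langle\Phi(z_k),x_{k+1}-\hat x\rangle-\langle\Phi(z_k)-\Phi(\hat x),z_k-\hat x\rangle .$$
For $k=0$, the first term is at least $cp^2U_1\ge c'p^{-7}$, while the second is $O(p^{-8})$.

For $1\le k\le K$, put $D=|x_{k+1}-\hat x|$. Then $D\ge cU_k^2/E_k$ by (3.7). The first term is $\pm D(1+o(1))$, with the minus sign only for $k=K$. Integrating (3.10) along $[\hat x,z_k]\subset W$ and using (3.8), we bound the second term by
$$O(U_k^2)+O\big(U_k^{1/2}|\operatorname{Re}(z_k-\hat x)|\big)=O(U_k^2)+O\big(U_k^{1/2}(D+E_kU_k)\big).$$
This is $o(D)$ by (3.7), which proves (5.1).

On $\mathbb C\times\mathbb R$ define
$$\Psi(x,\theta)=\Big(\Phi(x)+\big[\eta\theta+\tfrac12(J+2\eta\theta)_+-\tfrac12J_+\big]\hat f,\ \ \eta\big[(J+2\eta\theta)_+-J\big]\Big),\qquad J=J(x),$$
with feasible set $(\hat x+W)\times\mathbb R$. This map is the sum of $(\Phi-\frac12J_+\hat f,0)$, the affine skew map $(\eta\theta\hat f,-\eta J)$ and the gradient of $\frac14(J+2\eta\theta)_+^2$. All three are monotone, the first because $\frac12|\hat f|^2\le\mu$. Furthermore,
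$$\Psi(x,0)=\big(\Phi(x),\eta(-J)_+\big),\qquad\Psi(x,\theta)=\big(\Phi(x)+\eta\theta\hat f,-\eta J\big)\quad\text{if }J\le0,\ \theta\le0.\tag{5.2}$$
In particular, $(\hat x,-1/\eta)$ is a solution.

Start the $\eta$-iteration at $(x_0,0)$. By (5.1) and (5.2), it follows the planar orbit up to $(x_K,0)$, with the same directions. At step $K$ the line search again returns $\alpha_K$. The planar part of the unprojected point lies in $\hat x-W$. As $-W$ is the polar cone of $W$, it is projected to $\hat x$. The last coordinate becomes $-\frac12\eta\alpha_K^2(1+o(1))$.

Now suppose that an iterate is $(\hat x,\theta)$ with $r=1+\eta\theta\in[1-1/p,1]$. Its residual is $(r\hat f,0)$. The residuals at all iterates, and hence all directions, have last coordinate zero. So the last coordinate of $y_k$ does not enter (2.1), and (F2) and (3.4) remain applicable. By Lemma 3.5(iii) for the preceding step, the direction is $s/\alpha_K$, where
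$$s=(-\alpha_K+it)r\hat f,\qquad t/U_{K+1}\in I.$$
The function $J$ is negative along this direction, so the second formula in (5.2) applies.

Use Lemma 3.5 with index $K+1$, $x=\hat x$ and $U'=U_{K+1}$. It shows that the line search returns $\alpha_{K+1}=\alpha_K$. The accepted residual is $\big(1+o(1),\,\eta\alpha_K(1+o(1))\big)$, and its multiplier in (1.2) is $\alpha_K(1+o(1))$. Thus the planar part is again projected to $\hat x$, and $r$ decreases by at most $2\eta^2\alpha_K^2$. All residual norms exceed $1/2=\epsilon/\eta$. By induction, the number of completed iterations is at least
$$\big\lfloor(2p\,\eta^2\alpha_K^2)^{-1}\big\rfloor\ge c\,\eta^{-2}U_*^{-3}=c\,\eta^{-(4-2\nu)/(2\nu-1)}.$$
From here on, constants may depend on the fixed number $p$.

It remains to obtain (4.1). Replace $G$ by $G^\tau$ with $\tau=U_K/(2U_1)$, and replace $\chi$ by its chord on $[0,\ell(x_{K+1})]$. Every iterate, accepted point and last rejected point used above has $M\ge U_K/2$ and $\ell\notin(0,\ell(x_{K+1}))$. The values at these points are unchanged, and $\Phi$ remains $\mu$-strongly monotone. By (F1), the iterations counted above are unchanged.

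Let $F(X)=\eta\Psi(X/\eta)$, and scale the feasible set and starting point by $\eta$. The initial distance to the solution set is at most $2$. By Lemma 3.4 and (3.8), the change of $F$ over a distance $t\le1$ is at most
$$C\big(t+\min\{\sqrt{\eta t},\,tU_*^{-1/2}\}\big)\le C\big(t+(\eta t)^{1-\nu}(tU_*^{-1/2})^{2\nu-1}\big)\le2Ct^\nu .$$

**Problem 2: the exponent $4/\nu$.** Here the Perry term vanishes and the line search causes the delay. For $x=(u,v)$ let
$$Z(x)=\zeta(|x|)(v,-u)+b'(1-1/|x|)_+\,x/|x|,\qquad Z(0)=0.$$
The first summand has a skew Jacobian outside $2\le|x|\le3$. The second is the gradient of a convex function whose Hessian is at least $(b'/9)\,\mathrm{Id}$ on that annulus. So for a fixed large $b'$, the map $Z$ is monotone, bounded and Lipschitz.

Let $\operatorname{cl}(u)=\max\{-2,\min\{u,2\}\}$ and $\Lambda(u)=(1-|u+1|)_+$. Put
$$S(u,v,\theta)=\big(\operatorname{cl}(u)+\theta+Z_1,\ \ Z_2,\ \ -u+\min\{0,\theta-2\Lambda(u)\}\big).$$
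Apart from $Z$, the symmetric part of the Jacobian in $(u,\theta)$ is almost everywhere
$$\begin{pmatrix}\operatorname{cl}'&0\\0&0\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}\operatorname{cl}'&-\Lambda'\\-\Lambda'&1\end{pmatrix}.$$
Since $\operatorname{cl}'\ge(\Lambda')^2$, the map $S$ is monotone.

Let $\eta=2\epsilon$, and let $\alpha$ be the largest power of $\rho$ not exceeding $\frac\kappa2\eta^{1/\nu-1}$. Put $l=\alpha\eta$, $\tau=2\sigma l$ and $h=l/(1-\tau)$. Both $l$ and $h$ are comparable to $\epsilon^{1/\nu}$. Define
$$F(u,v,\theta)=\eta\,(S_1,S_2,hS_3)(u/h,v/h,\theta),\qquad\Omega=\{(0,0)\}\times\mathbb R,\qquad x_0=(0,0,1).$$
Then $F$ is monotone and $F(0)=0$. Its change over a distance $t\le1$ is at most $C\eta(\min\{1,t/h\}+t)\le C't^\nu$, so (4.1) holds.

Suppose that $x_k=(0,0,\theta)$ with $1/2<\theta\le1$ and that $d_k=-F_k=(-\eta\theta,0,0)$. Direct substitution gives
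$$F(x_k+\alpha d_k)=\eta\theta\,(\tau,\,1-\tau,\,h\tau).$$
For small $\epsilon$, this point satisfies (2.2), because $\tau=2\sigma l$. It lies outside $\Omega$, and $\|F_k\|>\epsilon$, so neither stopping test applies. At $x_k+\alpha d_k/\rho$ the first component of $F$ is negative, because $(1-\tau)/\rho>1$ and $Z_1(u,0)\le0$ for $u<0$. Hence $\alpha_k=\alpha$ by (F1).

By (1.2), $\theta$ decreases by a positive amount that is $O(lh\tau^2)=O(l^4)$. Also, $y_k^Ts_k/\|s_k\|^2=(1-\tau)/\alpha\ge1/\kappa$, and $F_{k+1}$ is parallel to $d_k$. So $d_{k+1}=-F_{k+1}$ by (F2) and (2.1). By induction, at least $cl^{-4}\ge c'\epsilon^{-4/\nu}$ iterations are completed. □

## 6. Conclusion

The global convergence theorem of [4] extends exactly to the concave moduli with $\liminf_{t\downarrow0}\omega(t)/\sqrt t=0$. The squared-residual error bound can hold for a nonzero map exactly for the remaining moduli, and there it does not prevent convergence to a non-solution. For Hölder exponents in $(1/2,1]$, the worst-case complexity exponent over convex constrained problems is $q(\nu)$, which tends to infinity as $\nu\downarrow1/2$.

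The examples assume exact arithmetic and use specially chosen starting points. We have not determined whether failure can occur from an open set of starting points, or whether $q(\nu)$ is attained without constraints. We also leave open the local rate under (1.3) for runs that are known in advance to converge to a solution.
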